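# Selection of minimizers in regularized regression based on the maximum correntropy criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed scale, the correntropy risk can have several minimizers. We ask which of them is learned by the regularized algorithm in a Sobolev reproducing kernel Hilbert space. In dimension at least two there are four answers. As the regularization parameter decreases, the algorithm selects first the smooth minimizer of smallest norm, then a random one, then the one that it estimates worst, and finally the worst one separately at each input. In dimension one the last two regimes are replaced by rapid oscillation. For two smooth minimizers we find the limiting proportions in closed form.

## 1. Introduction

In least squares regression the risk has one minimizer, the conditional mean, and error analysis measures the distance to it. When a variational problem has several solutions, Tikhonov regularization is expected to return one of smallest norm [2]. We examine this expectation for a non-convex loss and random samples.

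Let $\rho$ be the distribution of $(X,Y)$ on $\mathcal X\times\mathbb R$, with marginal $\rho_X$. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from it.

**Definition 1** ([5, 13]). For $\sigma>0$, put $\ell(t)=\sigma^2(1-e^{-t^2/\sigma^2})$ and
$$\mathcal E^\sigma(f)=\mathbb E\,\ell(Y-f(X)),\qquad \mathcal E^\sigma_{\mathbf z}(f)=\frac1m\sum_{i=1}^m\ell(y_i-f(x_i)).$$
The regularized maximum correntropy algorithm in a reproducing kernel Hilbert space $\mathcal H_K$ returns any measurable choice of
$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathcal H_K}\{\mathcal E^\sigma_{\mathbf z}(f)+\lambda\|f\|_K^2\}.\tag{1.1}$$

Feng et al. [5] studied the constrained version of (1.1). For (1.1) itself, Li and Dai proved the following result and then improved its exponent by iteration.

**Theorem A** ([13]). *Let $Y$ be bounded, with regression function $f_\rho$. Suppose that the unit ball of $\mathcal H_K$ has uniform metric entropy $O(\eta^{-q})$, and that the regularization error is $O(\lambda^\beta)$ with $0<\beta<1$. If $\lambda\to0$ and $\sigma\to\infty$ as suitable powers of $m$, then $\|f_{\mathbf z,\lambda}-f_\rho\|^2_{L^2_{\rho_X}}=O_P(m^{-\beta/((1+q)(1+\beta))})$.*

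Other analyses of correntropy and of robust kernel regression also have a single target. They obtain it by letting $\sigma$ grow, by restricting the noise, or by convexity [3, 4, 6, 7, 12, 15]. For multimodal noise, however, the best location can jump from one mode to another as $\sigma$ is lowered, and at the jump two modes tie. For balanced symmetric mixtures they tie over a whole interval of scales. **Which minimizer of $\mathcal E^\sigma$ does (1.1) learn then?**

Throughout, $\sigma$ is fixed and $\mathcal X=[0,1]^d$. The marginal $\rho_X$ has a continuous positive density $p$, and $x\mapsto\rho(\cdot|x)$ is weakly continuous. No moment of $Y$ is needed. We take $\mathcal H_K=H^s(\mathcal X)$ with an integer $s>d/2$, and
$$\|f\|_K=\|f\|_{s,\mathcal X},\qquad \|f\|_{s,D}^2=\sum_{|\alpha|\le s}\int_D(\partial^\alpha f)^2dx .$$
Put $V(x,t)=\mathbb E[\ell(Y-t)|X=x]$, $V_*(x)=\min_tV(x,t)$ and $W=V-V_*$.

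**Definition 2.** Functions $g_1<\dots<g_k$ in $\mathcal H_K$, $k\ge2$, are *tied branches* if, for some $c_0>0$ and all $x,t,b$,
$$W(x,g_b(x))=0,\qquad W(x,t)\ge c_0\min\{1,\min_c|t-g_c(x)|^2\}.\tag{1.2}$$

Every measurable selection from the branches then minimizes $\mathcal E^\sigma$.

**Definition 3.** Let $\theta=d/(2s)$ and
$$H_b(x)=\tfrac12\partial_t^2V(x,g_b(x)),\qquad S_b(x)=\mathbb E[\ell'(Y-g_b(x))^2|X=x].$$
The *noise index* of branch $b$ is the continuous function
$$\kappa_b=\frac{c_{s,d}}4\,S_bH_b^{\theta-1}p^\theta,\qquad c_{s,d}=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{d\omega}{1+\sum_{|\alpha|=s}\omega^{2\alpha}}.$$

For example, let $\rho(\cdot|x)$ be a mixture of two well separated Gaussians, with smooth means and smooth variances $v_1(x),v_2(x)$. By the implicit function theorem, a smooth choice of the mixing weight gives (1.2). As the separation grows, $\kappa_b$ tends to a factor common to both branches times
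$$v_b(\sigma^2+2v_b)^{3/2-\theta}(\sigma^2+4v_b)^{-3/2}.$$
This increases with $v_b$, so in the limit the noisier component has the larger index.

We write $a\ll b$ for $a/b\to0$. We assume (1.2) and
$$\lambda\to0,\qquad \epsilon\log^3m\to0,\qquad\text{where } h=\lambda^{1/(2s)},\quad \epsilon=\frac1{mh^d}.\tag{1.3}$$
Let $b_{\mathbf z}(x)$ be the index of the branch nearest to $f_{\mathbf z,\lambda}(x)$. We shall see that
$$\int_{\mathcal X}\min\{1,|f_{\mathbf z,\lambda}(x)-g_{b_{\mathbf z}(x)}(x)|^2\}\,dx=o_P(1).\tag{1.4}$$
The question is therefore the behaviour of $b_{\mathbf z}$, which the next three theorems describe.

**Theorem 1.** *Let $\lambda\gg m^{-2s/(d+1)}$. There is a random index $\hat b$ such that*
$$\|f_{\mathbf z,\lambda}-g_{\hat b}\|_\infty=o_P(1),\qquad \|f_{\mathbf z,\lambda}-g_{\hat b}\|_{L^2}^2=O_P(\lambda+\epsilon).$$
*Up to an error $o_P(\lambda+\epsilon)$, this index minimizes*
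$$\lambda\|g_b\|_K^2+\mathcal E^\sigma_{\mathbf z}(g_b)-\epsilon\int_{\mathcal X}\kappa_b\,dx.\tag{1.5}$$
*Moreover:*

*(i) If $\lambda\gg m^{-1/2}$, then $\hat b$ minimizes $\|g_b\|_K$ with probability tending to one.*

*(ii) If $m^{-s/d}\ll\lambda\ll m^{-1/2}$, then $\hat b$ converges in law to the index of the smallest coordinate of a centered Gaussian vector with the covariance of $(\ell(Y-g_b(X)))_b$. For $k=2$ this is a fair coin.*

*(iii) If $\lambda\ll m^{-s/d}$, which is possible exactly when $d\ge2$, then $\hat b$ maximizes $\int\kappa_b$ with probability tending to one, and*
$$\mathcal E^\sigma(f_{\mathbf z,\lambda})-\min\mathcal E^\sigma=(1-\theta)\,\epsilon\max_b\int_{\mathcal X}\kappa_b\,dx+o_P(\epsilon).\tag{1.6}$$

**Theorem 2.** *Let $d\ge2$ and $\lambda\ll m^{-2s/(d+1)}$. Then*
$$\int_{\mathcal X}\big(\max_b\kappa_b(x)-\kappa_{b_{\mathbf z}(x)}(x)\big)\,dx=o_P(1).$$
*In particular, if $b^*(x)=\arg\max_b\kappa_b(x)$ is unique almost everywhere, then $f_{\mathbf z,\lambda}$ converges in measure, in probability, to $x\mapsto g_{b^*(x)}(x)$.*

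For $d=1$ and $k=2$ we need two more functions:
$$\nu^2(x)=p(x)\,\mathbb E\big[(\ell(Y-g_1(x))-\ell(Y-g_2(x)))^2\,\big|\,X=x\big],$$
$$\tau(x)=\inf_v\int_{\mathbb R}\big[p(x)W(x,v(t))+v^{(s)}(t)^2\big]dt.$$
The infimum is over $v\in H^s_{\rm loc}(\mathbb R)$ equal to $g_1(x)$ near $-\infty$ and to $g_2(x)$ near $+\infty$. Both functions turn out to be continuous and positive.

**Theorem 3.** *Let $d=1$, $k=2$ and $\lambda\ll m^{-s}$. For every continuous $\varphi$, in probability,*
$$\int_{\{b_{\mathbf z}=2\}}\varphi\,dx\to\int_0^1\varphi\;\Psi\!\Big(\frac{4\tau(\kappa_2-\kappa_1)}{\nu^2}\Big)dx,\qquad \Psi(y)=\frac{1-(1+y)e^{-y}}{(1-e^{-y})^2},\quad\Psi(0)=\tfrac12.$$

**Remark 1.** The usual choice $\lambda=m^{-2s/(2s+d)}$ falls under (ii). It gives the classical rate $m^{-2s/(2s+d)}$ at a fixed scale, but towards a random target. The proof of (1.6) shows that the estimator linearized at any branch $b$ has excess risk $(1-\theta)\epsilon\int\kappa_b+o_P(\epsilon)$. So in (iii) the algorithm makes the worst available choice.

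The limit in Theorem 2 is discontinuous unless $b^*$ is constant. In Theorem 3 we have $0<\Psi<1$, so both branches occupy a positive fraction of every interval, and this fraction does not depend on $\lambda$. Thus the exponent $2s/(d+1)$ in Theorem 1 is sharp in every dimension.

**Remark 2.** The closest earlier result known to us is that of Freedman and Diaconis [9], who showed that a redescending location estimator can oscillate between two tied minima. Part (ii) is its nonparametric counterpart.

The last term of (1.5) is the optimism term of Takeuchi-type information criteria [16], evaluated here by the equivalent-kernel idea [17]. Its competition with fluctuations of order $m^{-1/2}$ is known in tests between two prescribed models [14]. In (1.1) no models are prescribed. The estimator may change branch on any data-dependent set, and controlling these changes is our main task.

Selection by fluctuations resembles "order by disorder" in physics [18]. The comparison of noise with perimeter goes back to Imry and Ma [11], and $\tau$ is a transition energy of the type studied in [8].

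Section 2 develops local estimates and proves Theorem 1. Section 3 proves Theorems 2 and 3. Section 4 states what remains open.

## 2. Local estimates and selection of one branch

Constants $C,c$ depend only on $\rho,\sigma,s,d$, unless a subscript indicates more. The terms $o(\cdot)$ and $o_P(\cdot)$ are uniform in the sets and functions involved. They may depend on the small fixed parameters $\delta,\gamma$ used below. Note that $\lambda=o(h^d)$.

### 2.1. Decomposition into cells

A *cell* is a dyadic cube with side in $[h,2h)$. For a union $D$ of cells, define
$$J_D(f)=\frac1m\sum_{x_i\in D}[\ell(y_i-f(x_i))-V_*(x_i)]+\lambda\|f\|_{s,D}^2,$$
$$\mu_f(D)=\int_DW(x,f(x))\,d\rho_X+\lambda\|f\|_{s,D}^2 .$$
The estimator $f_{\mathbf z,\lambda}$ minimizes $J=J_{\mathcal X}$. The expansion of $J_D$ at $g_b$ involves
$$\zeta_b(D)=\frac1m\sum_{x_i\in D}[\ell(y_i-g_b(x_i))-V_*(x_i)],\qquad \xi_{b,D}(w)=\frac1m\sum_{x_i\in D}\ell'(y_i-g_b(x_i))w(x_i),$$
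$$q_{b,D}(w)=\int_DH_bw^2d\rho_X+\lambda\|w\|^2_{s,D},\qquad \Gamma_b(D)=\sup_w\{\xi_{b,D}(w)-q_{b,D}(w)\}.$$
We omit the subscript $D=\mathcal X$. The summands of $\zeta_b$ and $\xi_b$ have mean zero given $x_i$.

Since $H_b\ge c_0$, the rescaled Sobolev and interpolation inequalities give, on each cell $Q$,
$$h^d\|w\|^2_{L^\infty(Q)}+\sum_{|\alpha|\le s}h^{2|\alpha|}\|\partial^\alpha w\|_{L^2(Q)}^2\le Cq_{b,Q}(w).\tag{2.1}$$
A *cutoff* is a smooth function $0\le\chi\le1$ with $|\partial^\alpha\chi|\le Ch^{-|\alpha|}$ for $|\alpha|\le s$. As $\ell''\le2$, we have $W(x,t)\le|t-g_b(x)|^2$. With (2.1) this gives
$$q_{b,Q}(\chi w)\le Cq_{b,Q}(w),\qquad \mu_{g_b+\chi w}(Q)\le C(q_{b,Q}(w)+\lambda).\tag{2.2}$$

**Lemma 1.** *There is a sequence $\eta=\eta_m\to0$ such that, with probability tending to one, for all cells $Q$ and all $b,f,w$,*
$$|J_Q(f)-\mu_f(Q)|\le\eta\,(h^d+\mu_f(Q)),\tag{2.3}$$
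$$|\zeta_b(Q)|+\Gamma_b(Q)\le\eta h^d,\tag{2.4}$$
$$J_Q(g_b+w)=\zeta_b(Q)-\xi_{b,Q}(w)+q_{b,Q}(w)+\lambda\|g_b\|_{s,Q}^2+2\lambda\langle g_b,w\rangle_{s,Q}+r,\tag{2.5}$$
*where $|r|\le(\eta+C\|w\|_{L^\infty(Q)})\,q_{b,Q}(w)$.*

*Proof.* By a diagonal argument it suffices to treat a fixed $\eta>0$. Consider a function bounded by $C$ and supported on $Q\times\mathbb R$. By Bernstein's inequality, its sample mean is within $th^d$ of its mean, except with probability $2\exp(-c_tmh^d)$. By (1.3) we may take a union bound over all cells and boundedly many functions per cell. In particular, the number of inputs in $Q$ is $n_Q=(1+o_P(1))m\rho_X(Q)$, and $\zeta_b(Q)=o_P(h^d)$.

By (2.1) and compact embedding, the set $\{w:q_{b,Q}(w)\le h^d\}$ has a $t$-net in $C(Q)$ of size $C_t$. By homogeneity, $|\xi_{b,Q}(w)|\le o_P(h^{d/2})\,q_{b,Q}(w)^{1/2}$, which gives (2.4). In the same way,
$$\frac1{2m}\sum_{x_i\in Q}\ell''(y_i-g_b(x_i))w(x_i)^2=\int_QH_bw^2d\rho_X+o_P(1)\,q_{b,Q}(w).$$
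The cubic Taylor remainder is at most $Ch^d\|w\|^3_{L^\infty(Q)}$, so (2.1) gives (2.5).

The left side of (2.3) is at most $Ch^d$. We may therefore assume $\mu_f(Q)\le Ch^d/\eta$. Then $f=\varpi+w$, where $\varpi$ is a polynomial of degree less than $s$ and the rescaled $w$ lies in a fixed ball of $H^s$. Replace $w$ by an element of a finite uniform net. For each such element, the sets
$$\{(x,y):|y-w(x)-\varpi(x)|>t\},$$
indexed by $\varpi$ and $t$, have bounded VC dimension. The loss is a mixture of their indicators with total mass $\sigma^2$. The Vapnik–Chervonenkis inequality, applied given $n_Q$, and a union bound over cells prove (2.3). ∎

We work on the event of Lemma 1. Summing (2.3) and using $J(f_{\mathbf z,\lambda})\le J(g_1)$ gives
$$\mu_{f_{\mathbf z,\lambda}}(\mathcal X)=o(1),\tag{2.6}$$
which proves (1.4).

Call $Q$ *good* for $f$ if $\mu_f(Q)\le\delta h^d$, and *bad* otherwise.

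**Lemma 2.** *Let $\delta$ be small and $m$ large. Each good cell has a unique label $b$ such that*
$$q_{b,Q}(f-g_b)\le C(\mu_f(Q)+\lambda),\qquad\|f-g_b\|_{L^\infty(Q)}\le C\sqrt\delta .$$
*Good cells that touch have the same label.*

*Proof.* Take any sequence of good cells and functions with $\delta,h\to0$, and rescale to the unit cube. Along a subsequence, the $g_b$ converge uniformly to constants $a_b$. Each $f$ is uniformly within $C\sqrt\delta$ of a polynomial of degree less than $s$. By (1.2), the distance from these polynomials to $\{a_1,\dots,a_k\}$ tends to zero in measure. They are therefore bounded, and every limit polynomial is one of the constants $a_b$.

Hence, for small $\delta$ and $h$, the function $f$ is so close to one $g_b$ on $Q$ that $W(x,f)\ge c_0(f-g_b)^2$ there. This gives the first bound, and (2.1) gives the second. The last assertion follows from the continuity of $f$ and the separation of the branches. ∎

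For a union $B$ of cells, let $B^+$ be the union of the cells touching it. Let $\chi_B$ be a cutoff equal to $0$ near $B$ and to $1$ near the closure of $\mathcal X\setminus B^+$.

**Lemma 3.** *Let $\mu$ be a finite absolutely continuous measure on $\mathcal X$, and let $\gamma,\delta>0$. There is a union $B$ of cells, containing every cell with $\mu(Q)>\delta h^d$, such that*
$$\mu(B^+\setminus B)\le\gamma\mu(B),\qquad|B^+|\le C_{\gamma,\delta}\,\mu(B).$$

*Proof.* Let $B_0$ consist of the $n$ cells with $\mu(Q)>\delta h^d$, and put $B_{j+1}=B_j^+$. Take $B=B_j$ for the first $j$ with $\mu(B_{j+1})\le(1+\gamma)\mu(B_j)$. Then $\mu(B)\ge(1+\gamma)^jn\delta h^d$, while $B^+$ has at most $(2j+3)^dn$ cells. ∎

### 2.2. The gain from fitting the noise

Let $w_b$ maximize $\xi_b-q_b$ on $\mathcal H_K$. Thus $g_b+w_b$ is the estimator linearized at $g_b$, without its bias term, and $q_b(w_b)=\Gamma_b(\mathcal X)$.

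**Lemma 4.** *(a) $\max_Qq_{b,Q}(w_b)=o_P(h^d)$. In particular, $\|w_b\|_\infty=o_P(1)$.*

*(b) $\mathbb E\,\Gamma_b(Q)^d\le Cm^{-d}$ for every cell $Q$.*

*(c) If $L\to\infty$, then, uniformly over dyadic cubes $D$ of side at least $Lh$,*
$$\mathbb E\Big|\Gamma_b(D)-\epsilon\int_D\kappa_b\,dx\Big|=o(\epsilon|D|).$$

*Proof.* (a) Suppose $q_{b,Q}(w_b)>\delta h^d$ for some $Q$. Apply Lemma 3 to $\mu(D)=q_{b,D}(w_b)$. By (2.4), $|\xi_{b,Q}(w)|\le\sqrt\eta\,(h^d+q_{b,Q}(w))$ for all $Q,w$. So by (2.2), replacing $w_b$ by $\chi_Bw_b$ increases $\xi_b-q_b$ by at least $(1-C\gamma-o(1))\mu(B)$. For small $\gamma$ this is a contradiction.

(b) For a dyadic cube $D$, let $G$ be the reproducing kernel of $H^s(D)$ with squared norm $q_{b,D}$. Put $\psi_i=\ell'(y_i-g_b(x_i))$. Then
$$\Gamma_b(D)=\frac14\,q_{b,D}\Big(\frac1m\sum_{x_i\in D}\psi_iG(x_i,\cdot)\Big)=\frac1{4m^2}\sum_{x_i,x_j\in D}\psi_i\psi_jG(x_i,x_j).$$
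By (2.1), $G(x,x)\le Ch^{-d}$. The Marcinkiewicz–Zygmund inequality in Hilbert space gives
$$\mathbb E\,\Gamma_b(Q)^d\le C\,\mathbb E(m^{-2}n_Qh^{-d})^d\le Cm^{-d}.$$

(c) The off-diagonal terms above are centered, and they are uncorrelated for different unordered pairs. Also $\int_DG(x,x')^2d\rho_X(x')\le CG(x,x)$. Hence
$$\operatorname{Var}\Gamma_b(D)\le C(m^{-3}h^{-2d}+m^{-2}h^{-d})|D|\le CL^{-d}(\epsilon|D|)^2 .$$
The mean is $(4m)^{-1}\int_DS_b(x)G(x,x)p(x)\,dx$. After rescaling, $(h^dG(x,x))^{-1}$ is the minimum of
$$\int_{(D-x)/h}\Big[(H_bp)(x+ht)\,u^2+\sum_{|\alpha|\le s}h^{2(s-|\alpha|)}(\partial^\alpha u)^2\Big]dt\qquad\text{subject to }u(0)=1 .$$
Let $h\to0$, $x\to x_0$ and $\operatorname{dist}(x,\partial D)/h\to\infty$, and put $a=(H_bp)(x_0)$. The minimum tends to that of
$$\int_{\mathbb R^d}\Big[au^2+\sum_{|\alpha|=s}(\partial^\alpha u)^2\Big]dt\qquad\text{subject to }u(0)=1 .$$
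Compactly supported test functions give the upper bound. Local weak compactness and lower semicontinuity give the lower bound.

By the Fourier transform, the last minimum is $(c_{s,d}a^{\theta-1})^{-1}$. Thus $h^dG(x,x)=c_{s,d}(H_bp)(x)^{\theta-1}+o(1)$, uniformly at distance at least $\sqrt L\,h$ from $\partial D$. The rest of $D$ has volume $o(|D|)$, and $h^dG(x,x)$ is bounded there. ∎

### 2.3. Bounding the sample error by the perimeter

For a union $A$ of cells, let $\operatorname{Per}(A)$ be the $(d-1)$-dimensional measure of its boundary in $(0,1)^d$.

**Lemma 5.** *For all such $A$ and all $b$,*
$$|\zeta_b(A)|\le O_P(m^{-1/2})\,|A|+\Omega\operatorname{Per}(A),$$
*where $\Omega=O_P(m^{-1/2})$ if $d=1$, and $\Omega=o_P(h)$ if $d\ge2$.*

*Proof.* For a dyadic cube $D$ with parent $\hat D$, put $a_D=|A\cap D|/|D|$. Telescoping down to the cells gives
$$\zeta_b(A)=|A|\,\zeta_b(\mathcal X)+\sum_{D\ne\mathcal X}(a_D-a_{\hat D})\,\zeta_b(D).$$
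For the cubes of side $r$, the $L^1$ Poincaré inequality gives $\sum|a_D-a_{\hat D}|\le Cr^{1-d}\operatorname{Per}(A)$. Bernstein's inequality gives $\mathbb E\max|\zeta_b(D)|\le C\sqrt{r^d\log(2/r)/m}$. So we can choose $\Omega$ with
$$\mathbb E\,\Omega\le Cm^{-1/2}\sum_{r\text{ dyadic},\ h\le r\le1}r^{1-d/2}\sqrt{\log(2/r)} .$$
This is $O(m^{-1/2})$ for $d=1$, and $O(h\sqrt{\epsilon\log^3m})$ for $d\ge2$. ∎

**Proof of Theorem 1.** The hypothesis says that $\epsilon=o(h)$. Hence also $m^{-1/2}=\sqrt{\epsilon h^d}=o(h)$. Write $f=f_{\mathbf z,\lambda}$.

*Step 1: there is no bad cell.* Fix a small $\delta$ and suppose that a bad cell exists. Apply Lemma 3 to $\mu_f$ and put $T=B^+$. Let $A_c$ be the union of the cells outside $T$ with label $c$, and choose $b$ with $|A_b|$ largest.

Define $v=g_b+\chi_B(f-g_b)$ on the cells outside $B$ with label $b$, and $v=g_b$ on all other cells. Then $v\in\mathcal H_K$, because cells with different labels do not touch. Also $v=f$ on $A_b$. By (2.2) and Lemma 2, $\mu_v(T)\le C\gamma\mu_f(B)+o(|T|)$. For small $\gamma$, (2.3) gives
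$$J_T(f)-J_T(v)\ge\tfrac12\mu_f(B)\ge c_{\gamma,\delta}|T|.\tag{2.7}$$

Let $c\ne b$ and $A_c\neq\emptyset$. Then $|A_c|\le1/2$, and every interior boundary face of $A_c$ belongs to a cell of $T$. The relative isoperimetric inequality gives
$$|A_c|\le|A_c|^{1-1/d}\le C\operatorname{Per}(A_c)\le C|T|/h.\tag{2.8}$$
On a cell $Q\subset A_c$, apply (2.5) with $w=f-g_c$. There $|r|\le\frac14q_{c,Q}(w)$, and $2\lambda|\langle g_c,w\rangle_{s,Q}|\le\frac14q_{c,Q}(w)+4\lambda\|g_c\|_{s,Q}^2$. Hence
$$J_{A_c}(v)-J_{A_c}(f)\le|\zeta_b(A_c)|+|\zeta_c(A_c)|+2\sum_{Q\subset A_c}\Gamma_c(Q)+C\lambda .$$
By Hölder's inequality and Lemma 4(b),
$$\sum_{Q\subset A_c}\Gamma_c(Q)\le(h^{-d}|A_c|)^{1-1/d}\Big(\sum_{Q\subset\mathcal X}\Gamma_c(Q)^d\Big)^{1/d}=O_P(\epsilon)\,|A_c|^{1-1/d}.$$
Lemma 5, (2.8) and $\lambda=o(h^d)$ now give $J_{A_c}(v)-J_{A_c}(f)\le o_P(|T|)$. Together with (2.7), this contradicts the minimality of $f$.

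So, with probability tending to one, all cells are good and have a common label $\hat b$. Since $\delta$ is arbitrary, $\hat w=f-g_{\hat b}$ satisfies $\|\hat w\|_\infty=o_P(1)$.

*Step 2: comparison of the branches.* The functions $g$ with $|\langle g,w\rangle_K|\le C_g\|w\|_{L^2}$ for all $w$ are dense in $\mathcal H_K$, since they form the range of the adjoint of the injection $\mathcal H_K\to L^2$. Approximating $g_b$ by them gives $\lambda|\langle g_b,w\rangle_K|\le o(1)\sqrt{\lambda q_b(w)}$. So whenever $\|w\|_\infty=o_P(1)$, summing (2.5) yields
$$J(g_b+w)=\zeta_b(\mathcal X)+\lambda\|g_b\|_K^2-\xi_b(w)+(1+o_P(1))\,q_b(w)+o(\lambda).\tag{2.9}$$
We have $|\xi_b(w)|\le2\sqrt{\Gamma_b(\mathcal X)q_b(w)}$, and Lemma 4(c) gives $\Gamma_b(\mathcal X)=\epsilon\int\kappa_b+o_P(\epsilon)$. Comparing $\hat w$ with $w=0$ gives $q_{\hat b}(\hat w)=O_P(\lambda+\epsilon)$, which is the stated rate.

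The right side of (2.9) is at least
$$\zeta_b(\mathcal X)+\lambda\|g_b\|_K^2-\epsilon\int\kappa_b+o_P(\lambda+\epsilon),$$
and by Lemma 4(a) the choice $w=w_b$ attains this value. Since $\mathcal E^\sigma_{\mathbf z}(g_b)-\zeta_b(\mathcal X)$ does not depend on $b$, the assertion about (1.5) follows.

*Step 3: the three regimes.* In cases (i), (ii) and (iii), the dominant scale among $\lambda,m^{-1/2},\epsilon$ is the first, the second and the third, respectively. This proves the selection statements, with the central limit theorem in case (ii).

The limiting Gaussian coordinates are almost surely distinct. Indeed, suppose $b\ne c$ and $\ell(Y-g_b(x))=\ell(Y-g_c(x))$ almost surely given $X=x$. Then $\rho(\cdot|x)$ is a point mass, contrary to (1.2). This also shows that $\nu>0$.

For (1.6), comparing $\hat w$ with $w_{\hat b}$ in (2.9) shows that $b=\hat b$ and $w=\hat w$ satisfy
$$\xi_b(w)-q_b(w)\ge\epsilon\int\kappa_b-o_P(\epsilon).$$
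For fixed $t>0$, Lemma 4(c) remains valid with $tH_b$ in place of $H_b$ in $q_b$, and with $t^{\theta-1}\kappa_b$ in place of $\kappa_b$. Therefore
$$(t-1)\int H_bw^2d\rho_X\ge(1-t^{\theta-1})\,\epsilon\int\kappa_b-o_P(\epsilon).$$
Letting $t\to1$ from both sides gives $\int H_bw^2d\rho_X=(1-\theta)\epsilon\int\kappa_b+o_P(\epsilon)$. By Taylor's formula, the excess risk of $g_b+w$ is $1+o_P(1)$ times this integral. This proves (1.6). The same argument applies to $w=w_b$ for every $b$. ∎

## 3. Switching between branches for small regularization parameters

Now let $\lambda\ll m^{-2s/(d+1)}$. Then $h$, $\lambda$ and $m^{-1/2}$ are all $o(\epsilon)$. We first evaluate $J$ away from the places where the branch changes.

**Proposition 1.** *Partition the cells into sets $T,A_1,\dots,A_k$ so that cells in different $A_b$ do not touch. Put*
$$\Phi=\sum_b\Big[\zeta_b(A_b)-\epsilon\int_{A_b}\kappa_b\,dx\Big].$$

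*(a) If every cell of each $A_b$ is good for $f$ with label $b$, then*
$$J_{\mathcal X\setminus T}(f)\ge\Phi-C\sqrt\delta\,\epsilon-o_P(\epsilon+|T|).$$

*(b) If $v=g_b+w_b$ on each $A_b$, then*
$$J_{\mathcal X\setminus T}(v)\le\Phi+o_P(\epsilon+|T|).$$

*Proof.* By Lemma 4(a) we may enlarge $\eta$ so that $\epsilon\le\eta$ and, with probability tending to one, $q_{b,Q}(w_b)\le\eta h^d$ for all $b,Q$. Divide $\mathcal X$ into dyadic *blocks* of side $Lh$, where $L\to\infty$ and $L^d\eta\to0$. Call a block *pure* if it lies in one $A_b$. Every other block contains a cell of $T$, so the impure blocks have total volume at most $L^d|T|$.

(a) For $Q\subset A_b$ and $w=f-g_b$, (2.5) and Lemma 2 give
$$J_Q(f)\ge\zeta_b(Q)-\xi_{b,Q}(w)+(1-C\sqrt\delta)\,q_{b,Q}(w)-\delta^{-1/2}\lambda\|g_b\|_{s,Q}^2 .$$
The last terms add up to $o(\epsilon)$. Over a pure block $D$, the two middle terms add up to at least $-(1+C\sqrt\delta)\Gamma_b(D)$. On a cell of an impure block they are at least $-2\eta h^d$, by (2.4). Now sum and apply Lemma 4(c).

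(b) For a block $D$, put $\Gamma'_b(D)=\xi_{b,D}(w_b)-q_{b,D}(w_b)$. Then $\Gamma_b'(D)\le\Gamma_b(D)$ and $\sum_D\Gamma'_b(D)=\Gamma_b(\mathcal X)$. Lemma 4(c), applied both to the blocks and to $\mathcal X$, shows that the nonnegative differences $\Gamma_b(D)-\Gamma_b'(D)$ add up to $o_P(\epsilon)$. Hence
$$\sum_D\Big|\Gamma_b'(D)-\epsilon\int_D\kappa_b\Big|=o_P(\epsilon).$$
Use this on the pure blocks. On each remaining cell, the quantities $\xi_{b,Q}(w_b)$, $q_{b,Q}(w_b)$ and $\epsilon\int_Q\kappa_b$ are $O(\eta h^d)$. The last three terms of (2.5) add up to $o_P(\epsilon)$. ∎

**Proof of Theorem 2.** Let $T$ be the union of the bad cells of $f=f_{\mathbf z,\lambda}$, and let $A_b$ be the union of the good cells with label $b$. By (2.3), $J_T(f)\ge c\delta|T|$. Since $h\operatorname{Per}(A_b)\le C|T|$, Lemma 5 gives $\zeta_b(A_b)=o_P(\epsilon+|T|)$. Proposition 1(a) and $\kappa_b\ge0$ then give
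$$J(f)\ge-\epsilon\int\kappa_{b_{\mathbf z}(x)}(x)\,dx-(C\sqrt\delta+o_P(1))\,\epsilon.\tag{3.1}$$

For the upper bound, fix a finite dyadic partition of $\mathcal X$ and a labelling $\beta(x)$ that is constant on its cubes. Now let $T$ consist of the cells touching the boundaries of these cubes, so that $|T|=O(h)$. Take a cutoff $\chi$ that vanishes near those boundaries and equals one off $T$. Put $v=\chi\,(g_\beta+w_\beta)\in\mathcal H_K$.

Boundedness of the loss, (2.2) and Lemma 4(a) give $J_T(v)\le C|T|=o(\epsilon)$. The sets $\{\beta=b\}\setminus T$ are deterministic, so their $\zeta_b$-values are $O_P(m^{-1/2})$. By Proposition 1(b),
$$J(f)\le J(v)\le-\epsilon\int\kappa_{\beta(x)}(x)\,dx+o_P(\epsilon).$$
By continuity, $\int\kappa_\beta$ can be made arbitrarily close to $\int\max_b\kappa_b$. Compare with (3.1) and let $\delta\to0$. The last assertion of the theorem follows from (1.4). ∎

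From now on, $d=1$ and $k=2$. Here the terms $\zeta_b$ also contribute at order $\epsilon$, and we need the exact price of a change of branch. Put $g=g_2-g_1$ and $\widetilde W(x,u)=p(x)W(x,g_1(x)+g(x)u)$.

**Lemma 6.** *Let $D$ be an interval made of cells, with $|D|\to0$, and let $x_0\in D$. Let $v=g_1+gu$, where $u\in H^s(D)$ equals $0$ near one endpoint and $1$ near the other. Then*
$$\mu_v(D)=(1+o(1))\int_D\big[\widetilde W(x_0,u)+\lambda g(x_0)^2(u^{(s)})^2\big]dx+o(h).\tag{3.2}$$
*The function $\tau$ is continuous and positive, and $\mu_v(D)\ge(1-o(1))h\tau(x_0)$.*

*Conversely, for each $\gamma>0$ there is an integer $n_\gamma$ with the following property. For large $m$, every interval $D$ of $2n_\gamma$ cells carries such a $v$, in either direction, with $\mu_v(D)\le(1+\gamma/2)h\tau(x_0)$.*

*Proof.* The ratio $\widetilde W(x,u)/\min\{1,u^2,(u-1)^2\}$ extends to a continuous positive function on $[0,1]\times[-\infty,\infty]$. At $u=0,1$ this follows from the continuity of $\partial_t^2V$. At infinity it follows from the tightness of the conditional distributions. Thus $\widetilde W(x,u)=(1+o(1))\widetilde W(x_0,u)$ as $|x-x_0|\to0$, uniformly in $u$. This also proves that $\tau$ is continuous.

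Integrating from the endpoint where $u=0$ gives $\|u^{(j)}\|_\infty\le|D|^{1/2}\|u^{(s)}\|_{L^2}$ for $j<s$. By Leibniz's rule,
$$\|v\|_{s,D}=(g(x_0)+o(1))\,\|u^{(s)}\|_{L^2}+O(1).$$
Since $\lambda=o(h)$, (3.2) follows. After the substitution $x=x_0+ht$, its integral is $h$ times an integral of the form defining $\tau(x_0)$.

A function passing from $g_1$ to $g_2$ has a bad cell by Lemma 2. Applying (3.2) to a fixed profile therefore shows that $\tau>0$. The lower bound on $\mu_v(D)$ follows. By compactness of $[0,1]$, finitely many profiles $u$ and their reflections come within a factor $1+\gamma/4$ of $\tau(x_0)$ for all $x_0$. This proves the converse. ∎

For continuous functions $\tau'>0$ and $\Delta$, and a union $A$ of cells, define
$$I_{\tau',\Delta}(A)=h\sum_{x\in\partial A\cap(0,1)}\tau'(x)+\zeta_2(A)-\zeta_1(A)-\epsilon\int_A\Delta\,dx .$$
This is the energy of an Ising chain in a random field. The recursion in the next proof is the usual zero-temperature transfer recursion for such chains (see [1]). The limit is the boundary rate of Brownian motion reflected in an interval [10].

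**Lemma 7.** *In probability, $-\epsilon^{-1}\min_AI_{\tau',\Delta}(A)\to F(\tau',\Delta)$, where*
$$F(\tau',\Delta)=\int_0^1\frac{\Delta}{1-\exp(-4\tau'\Delta/\nu^2)}\,dx .$$
*The integrand is read as $\nu^2/(4\tau')$ where $\Delta=0$.*

*Proof.* Cutting $[0,1]$ into a fixed number of dyadic intervals changes the minimum by $O(h)=o(\epsilon)$. The minimum is monotone in $\tau'$ and in $\Delta$. So it suffices to treat an interval $D$ on which $\tau'$ and $\Delta$ are constant and $|\nu^2-\nu_0^2|\le\omega$, allowing an error $O(\omega|D|)$ in the limit.

Let $Q_1,\dots,Q_N$ be the cells of $D$, and put
$$e_n=\frac{\zeta_1(Q_n)-\zeta_2(Q_n)+\epsilon\Delta|Q_n|}{h},\qquad t=\frac{\epsilon|Q_1|}h .$$
Then $t\to0$ and $Nt=\epsilon|D|/h\to\infty$. Condition on the inputs, and recall the estimate of $n_Q$ from Lemma 1. The $e_n$ are independent, with
$$\mathbb Ee_n=t\Delta,\qquad\mathbb Ee_n^2=t(\nu_0^2+O(\omega)+o(1)),\qquad\mathbb Ee_n^4=O(t^2).$$
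By (2.4), $\max_n|e_n|=o_P(1)$.

Let $M_n^0$ and $M_n^1$ be the maxima of $-I/h$ on the first $n$ cells when the next cell is prescribed to lie outside or inside $A$, with the boundary charge included. Then $M_0^0=M_0^1=0$, and
$$M_n^0=\max\{M_{n-1}^0,\ M_{n-1}^1+e_n-\tau'\},\qquad M_n^1=\max\{M_{n-1}^0-\tau',\ M_{n-1}^1+e_n\}.$$
So $R_n=M_n^1-M_n^0$ is the projection of $R_{n-1}+e_n$ onto $[-\tau',\tau']$. Let $u_n^\pm\in[0,|e_n|]$ be the overshoots at $\pm\tau'$. Then
$$-\min I/h=\sum u_n^++O(1),\qquad\sum u_n^-=\sum u_n^+-\sum e_n+O(1).\tag{3.3}$$

Choose $U$ with
$$U'(r)=\frac{1-\exp(-2\Delta(r+\tau')/\nu_0^2)}{1-\exp(-4\Delta\tau'/\nu_0^2)},$$
interpreted by continuity if $\Delta=0$. Then $U'(-\tau')=0$, $U'(\tau')=1$, and
$$\tfrac12\nu_0^2U''+\Delta U'=F_0:=\frac{\Delta}{1-\exp(-4\Delta\tau'/\nu_0^2)}.$$

We evaluate $\Sigma=\sum_n[U(R_{n-1}+e_n)-U(R_{n-1})]$ in two ways. First expand to second order at $R_{n-1}$. The martingale part has variance $O(Nt)$, and the remainder is $o_P(1)\sum e_n^2$. Hence
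$$\Sigma=Nt\,(F_0+O(\omega)+o_P(1)).$$
Next, telescope and expand at $R_n$:
$$\Sigma=\sum_n[U(R_{n-1}+e_n)-U(R_n)]+O(1)=\sum u_n^++o_P(1)\sum(u_n^++u_n^-)+O(1).$$
Since $\sum e_n=O_P(Nt)$, (3.3) gives $-\min I=\epsilon|D|\,(F_0+O(\omega)+o_P(1))$. ∎

**Proof of Theorem 3.** Put $f=f_{\mathbf z,\lambda}$, $\Delta=\kappa_2-\kappa_1$ and $J_0=\zeta_1(\mathcal X)-\epsilon\int\kappa_1$. Fix small $\gamma$ and $\delta$.

*Upper bound.* Let $A^*$ minimize $I_{(1+\gamma)\tau,\Delta}$. With probability tending to one, every maximal run of cells in $A^*$ or in its complement has more than $2n_\gamma+2$ cells. Otherwise, switching that run would save at least $h\min\tau$, and by (2.4) it would cost only $o(h)$.

Around each interior boundary point of $A^*$, place the transition from Lemma 6. On the adjacent cell on each side, pass from $g_b$ to $g_b+w_b$ with a cutoff. By (2.2), (2.3) and Lemma 4(a), this costs $o_P(h)$. On all other cells, use $g_2+w_2$ in $A^*$ and $g_1+w_1$ outside $A^*$.

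Apply Proposition 1(b) to these other cells, and (2.3) and (2.4) to the transitions. The errors of size $o_P(h)$ per boundary point are absorbed by the spare $\gamma h\tau/2$. With Lemma 7 we obtain
$$J(f)\le J_0+I_{(1+\gamma)\tau,\Delta}(A^*)+o_P(\epsilon)=J_0-\epsilon F((1+\gamma)\tau,\Delta)+o_P(\epsilon).\tag{3.4}$$

*Lower bound.* Apply Lemma 3 to $\mu_f$ and put $T=B^+$. By (2.6), $|T|=o(1)$. Give each component of $T$ the label of the cell on its left, or of the cell on its right if there is none on the left. Let $A$ be the set that now carries label $2$. It agrees with $\{b_{\mathbf z}=2\}$ off $T$.

Let $v=f$ on $B$, and let $v=g_b+(1-\chi_B)(f-g_b)$ on each cell outside $B$, where $b$ is its label from Lemma 2. By (2.2) and Lemma 2,
$$\mu_v(T)\le(1+C\gamma+o(1))\,\mu_f(B).$$
Each interior boundary point of $A$ is the right endpoint of a component of $T$ across which $v$ passes from one branch to the other. Lemma 6 therefore gives
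$$\mu_f(B)\ge(1-C\gamma)\,h\sum_{x\in\partial A\cap(0,1)}\tau(x).$$
By (2.3), $J_T(f)\ge(1-o(1))\mu_f(B)$. The contributions of $T$ to the $\zeta_b$ and to $\epsilon\int\kappa_b$ are $o(|T|)$, and $|T|\le C_{\gamma,\delta}\mu_f(B)$. Adding Proposition 1(a) gives
$$J(f)\ge J_0+I_{(1-C\gamma)\tau,\Delta}(A)-(C\sqrt\delta+o_P(1))\,\epsilon.\tag{3.5}$$

*Identification of the limit.* For fixed $t\in\mathbb R$ we have $I_{\tau',\Delta}(A)=I_{\tau',\Delta+t\varphi}(A)+t\epsilon\int_A\varphi$. Thus (3.4), (3.5) and Lemma 7 yield
$$t\int_{\{b_{\mathbf z}=2\}}\varphi\le F((1-C\gamma)\tau,\Delta+t\varphi)-F((1+\gamma)\tau,\Delta)+C\sqrt\delta+o_P(1).$$
Let $\gamma,\delta\to0$, and then let $t\to0$ from both sides. It follows that $\int_{\{b_{\mathbf z}=2\}}\varphi$ converges in probability to $\frac d{dt}F(\tau,\Delta+t\varphi)\big|_{t=0}$. Since $\Psi$ is the derivative of $y/(1-e^{-y})$, this is the stated limit. ∎

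## 4. Conclusion and future work

When the correntropy risk has tied minimizers, four quantities compete in (1.1):

- the penalty, of order $\lambda$;
- the sample error, of order $m^{-1/2}$;
- the gain from fitting the noise, of order $1/(m\lambda^{d/(2s)})$;
- the price of changing branch, of order $\lambda^{1/(2s)}$.

The penalty decides only for $\lambda\gg m^{-1/2}$. For small $\lambda$ and $d\ge2$, a loss designed to resist noise leads the algorithm to the branch with the largest noise index.

Three cases are not settled here:

1. At the critical order $\lambda\asymp m^{-2s/(d+1)}$ we prove no limit. For $d\ge2$ we expect a deterministic partition that balances $\int\kappa_b$ against a weighted perimeter.
2. Theorem 2 does not decide between branches with equal noise indices, as happens for symmetric noise.
3. For $d=1$ and three or more branches, we have no formula for the limiting proportions.
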